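# Morphism-Based Multiple Alignment with In-Del Costs: An Approximation Scheme for Three Strings, None for Four Unless P = NP

Claude

*Autonomous unpublished manuscript*

## Abstract

A classical multiple alignment of a fixed number of strings can be optimized in polynomial time. Shin and Shepard abstracted this problem into morphism-based multiple alignment and showed that, for metric costs, the center star algorithm keeps its ratio $2-2/n$ for $n$ data. We study how far this ratio can be improved for strings. Under in-del costs, the problem is NP-hard for three strings over an unbounded alphabet, but it has a polynomial-time approximation scheme. For every fixed $n\ge4$, it is NP-hard to approximate within an absolute constant greater than one, even over a fixed alphabet. The cause is that the columns of a morphism-based alignment may form cycles. Forbidding cycles increases the optimum by a factor of at most $9/5$, so this ratio is attainable for every fixed $n$. Both upper bounds hold for arbitrary symmetric non-negative costs.

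## 1 Introduction

A multiple alignment records which letters of several strings correspond to one another. In its classical form, it is a table evaluated by the sum-of-pairs cost. For $n$ strings of total length $L$, dynamic programming finds an optimal table in time $L^{O(n)}$ (*e.g.*, Carrillo and Lipman 1988). The known NP-hardness results let $n$ grow (Wang and Jiang 1994; Just 2001; Elias 2006). For metric costs, the center star algorithm has ratio $2-2/n$ (Gusfield 1993), which was improved to $2-l/n$ for constant $l$ (Bafna, Lawler, and Pevzner 1997).

Shin and Shepard (2020) replace the table by a consistent family of pairwise structure-preserving mappings. Their Theorem 3 extends the ratio $2-2/n$ to this *morphism-based multiple alignment* (MMA) problem, and they motivate approximation by the hardness of the classical problem. That hardness says nothing about a fixed number of strings, where one might expect the ratio to be improvable to 1.

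In this paper, we show that it is not, unless P = NP. Our results are the following.

1. For arbitrary symmetric non-negative costs, MMA has a polynomial-time $9/5$-approximation for every fixed number of strings (Theorem 1). For three strings, it has a polynomial-time approximation scheme (Theorem 2).
2. For in-del costs, one of the two cost settings in the examples of Shin and Shepard, MMA of three strings over an unbounded alphabet is NP-hard (Theorem 3).
3. For in-del costs, there are a constant $\varepsilon_0>0$ and a fixed alphabet such that approximation within $1+\varepsilon_0$ is NP-hard for every fixed $n\ge4$ (Theorem 4).

Thus, for in-del costs and assuming P ≠ NP, exact optimization stops at two strings and approximation schemes stop at three.

We know of no earlier hardness result for MMA of a bounded number of strings. Related problems that are hard on few strings include recognizing the shuffle of a word with itself (Buss and Soltys 2014) and alignment with an added reward for overlapping contacts (Kanazawa et al. 2026). The closest structural result comes from graph drawing: graphs with three-track layouts are planar, while four tracks suffice for expanders (Dujmović, Sidiropoulos, and Wood 2016). Our threshold has the same origin.

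## 2 Morphism-based alignments of strings

### 2.1 Mathematical notations

- $S_1,\dots,S_n$ are strings, and $L$ is their total length.
- A *morphism* is a possibly empty, one-to-one, order-preserving partial mapping between the positions of two strings. Its pairs are *matches*.
- Two matches between the same strings *cross* if they occur in opposite orders in these strings.
- A *cost* $\psi$ is a symmetric non-negative rational function on pairs of letters and gaps $\perp$, with $\psi(\perp,\perp)=0$. Substitutions may also have infinite cost.
- The *in-del cost* has $\psi(a,\perp)=1$, $\psi(a,a)=0$, and $\psi(a,b)=\infty$ for $a\ne b$.
- The cost $\Psi(\mu)$ of a morphism sums $\psi(a,b)$ over its matches and $\psi(a,\perp)$ over the unmatched letters of both strings.

For strings, the problem of Shin and Shepard is as follows.

> **Morphism-based Multiple Alignment (MMA)**
>
> Find morphisms $\mu_{ij}$ from $S_i$ to $S_j$ that minimize $\sum_{i<j}\Psi(\mu_{ij})$, subject to $\mu_{ij}=\mu_{ji}^{-1}$ and $\mu_{ij}\supseteq\mu_{kj}\circ\mu_{ik}$ for distinct $i,j,k$.

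We call a feasible family an *alignment*. The constraints say that being equal or matched is an equivalence relation on positions. Its classes, the *columns*, contain at most one position of each string. After padding with gaps, the cost of an alignment is the sum of the sum-of-pairs costs of its columns.

Under the in-del cost, we consider only matches of equal letters and call their number the *score*. Then
$$\text{cost}=(n-1)L-2\cdot\text{score}.\tag{1}$$

### 2.2 Introductory illustration

Draw an arc from one column to another if the first precedes the second in some string. Order preservation excludes cycles of length two. The columns can be written as a table exactly when there are no cycles at all (Kececioglu 1993). We then call the alignment *classical*.

For example, take `ab`, `bc` and `ca` under the in-del cost. Matching the two copies of each letter gives an alignment of cost 6, with the cycle $a\to b\to c\to a$. The best classical alignment has two matches and costs 8.

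### 2.3 Relation to classical alignments

To *dissolve* a column is to replace it by singleton columns, which always leaves an alignment. Suppose that a column has $k<n$ letters, with total gap cost $g$. It costs at least $(n-k)g$, and its singletons cost $(n-1)g$. Hence
$$\text{dissolving multiplies its cost by at most }\frac{n-1}{n-k}.\tag{2}$$

**Theorem 1** *For any cost and any $n$, the classical optimum is at most $9/5$ times the MMA optimum. In particular, MMA of strings has a polynomial-time $9/5$-approximation for every fixed $n$.*

*Proof.* Take an optimal alignment and a uniformly random input string $S$. The *density* of a column with $k$ letters is $k/n$. Let $H_1$ consist of the columns meeting $S$. Let $H_2$ consist of the columns of density above $4/5$, together with those in $H_1$ of density above $3/5$.

All arcs within $H_1$ follow the order of $S$. Any three columns of $H_2$ meet a common string: either all meet $S$, or the fractions of strings that they miss sum to less than $1/5+2/5+2/5$. Thus the arcs within $H_2$ also form a linear order.

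Keep $H_1$ with probability $4/5$ and $H_2$ otherwise, and dissolve all other columns. The result is classical, since a cycle through a singleton column can be shortened by omitting that column.

By (2), a column of density $p$ that is kept exactly when it meets $S$ has its cost multiplied by at most $1+p$ in expectation. Its overall expected factor is therefore at most

- $\frac45(1+p)+\frac1{5(1-p)}$ if $p\le3/5$;
- $1+p$ if $3/5<p\le4/5$;
- $\frac45(1+p)+\frac15$ if $p>4/5$.

Each bound is at most $9/5$. □

## 3 An approximation scheme for three strings

The matches of three strings can wind around them many times. We cut the winding at regular intervals, adapting the shifting technique of Baker (1994).

### 3.1 Spirals

**Definition 1** *An alignment of $X,Y,Z$ without three-letter columns is a $q$-spiral if there are $\omega\in\{1,-1\}$ and factorizations $X=X_1\cdots X_q$, $Y=Y_1\cdots Y_q$, $Z=Z_1\cdots Z_q$ into possibly empty pieces, such that every match joins $X_k$ to $Y_k$, $Y_k$ to $Z_k$, or $Z_k$ to $X_{k+\omega}$, for some $k$.*

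**Lemma 1** *A cheapest $q$-spiral can be found with $L^{O(q)}$ arithmetic operations.*

*Proof.* Enumerate $\omega$ and the factorizations. The permitted links make the $3q$ pieces into a path. Any order-preserving matchings along these links that use each position at most once form an alignment.

In any such solution on prefixes of the pieces, not all empty, either some last letter is unmatched or two last letters are matched to each other. Indeed, suppose that all last letters are matched. Let each non-empty prefix point to the prefix containing the partner of its last letter. Since the links form a path, two prefixes point to each other. Order preservation forces their last letters to be partners.

Removing that letter or pair gives a dynamic program over the at most $(L+1)^{3q}$ tuples of prefixes. □

### 3.2 Decomposition into spirals

**Lemma 2** *For $q\ge2$, an alignment of three strings can be turned into a concatenation of three-letter columns and $q$-spirals, while its cost grows by a factor of at most $1+1/q$.*

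*Proof.* No match crosses a three-letter column. It suffices to treat the substrings $X,Y,Z$ between consecutive such columns, or beyond the first or last one.

Regard the positions of a string $S$ as the interior integers of $[0,|S|+1]$. Extend the morphisms $X\to Y$, $Y\to Z$ and $Z\to X$ to increasing homeomorphisms $f_1,f_2,f_3$ of these intervals, and put $h=f_3f_2f_1$. Give positions $x,y,z$ of the three strings the *times* $x$, $f_1^{-1}(y)$ and $(f_2f_1)^{-1}(z)$.

Time increases along each string. Matches between $X$ and $Y$, or between $Y$ and $Z$, join equal times. A match between $Z$ and $X$ joins time $t$ to time $h(t)$.

Each fixed point of $h$, and each maximal interval without fixed points, is invariant under $h$. The alignment is therefore a concatenation of parts belonging to these points and intervals, and only finitely many parts are non-empty. The part at a fixed point has at most three letters and one match, so it is a $q$-spiral.

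On a maximal interval $J$ without fixed points, choose $\omega\in\{1,-1\}$ with $h^\omega(t)>t$. Choose $t_0\in J$ and put $t_k=h^{\omega k}(t_0)$ for $k\in\mathbb Z$. The two limits of this sequence are fixed points, so the intervals $J_k=[t_k,t_{k+1})$ partition $J$. Moreover, $h(J_k)=J_{k+\omega}$.

For a residue $s$ modulo $q$, dissolve the columns joining $J_{k-1}$ and $J_k$ for all $k\equiv s$. This leaves a concatenation of $q$-spirals. For some $s$, the dissolved columns carry at most a $1/q$ fraction of the cost of this part. By (2), their cost at most doubles. □

**Theorem 2** *For any cost and any integer $q\ge2$, MMA of three strings can be approximated within $1+1/q$ with $L^{O(q)}$ arithmetic operations.*

*Proof.* A cheapest concatenation as in Lemma 2 is a shortest path through the triples of prefix lengths. There are $O(L^6)$ transitions, each a three-letter column or a cheapest spiral computed by Lemma 1. □

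## 4 Orientation problems as alignment problems

Both hardness proofs pass through an orientation problem, in the style of the constraint logic of Hearn and Demaine (2005).

### 4.1 Demand graphs

> **Demand Graph**
>
> A demand graph $G$ is a simple graph of maximum degree at most three, in which each vertex has one or two *demands*. A demand of $v$ is a non-empty set of edges at $v$, and two demands of $v$ share at most one edge. An orientation *meets* a demand of $v$ if one of its edges points to $v$. We write $\mathrm{sat}(G)$ for the maximum number of demands met by one orientation.

When an edge is subdivided, each new vertex receives the demand consisting of its two edges. In an old demand, the edge is replaced by its incident segment.

A CNF formula $\Phi$ gives a demand graph $G(\Phi)$ as follows.

- Each variable has a cycle of length at least three, with a designated forward direction. Each cycle vertex has the demand consisting of its two cycle edges.
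- Each clause has a path with one vertex per literal. A *port* edge joins this vertex to the cycle of the literal's variable, and different ports use different cycle vertices. Each path vertex has the demand consisting of all its edges.
- The cycle end of a port has a second demand. It consists of the port and one cycle edge: the edge from the predecessor for a positive literal, and the edge to the successor for a negative one.

**Lemma 3** *Let $G$ be a subdivision of $G(\Phi)$, where each variable occurs at most $t$ times and $t\ge1$. If $\Phi$ is satisfiable, all demands of $G$ can be met. If an orientation misses $U$ demands, some assignment falsifies at most $tU$ clauses.*

*Proof.* Given a satisfying assignment, orient the cycles of true variables forward and the others backward. Orient the ports of true literals toward their clauses and the other ports toward their cycles. Orient each clause path away from one true literal. Subdivided edges inherit these directions, and all demands are met.

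Conversely, call a variable *spoiled* if a demand is missed on its subdivided cycle or in the interior of one of its ports. Call a clause spoiled if it contains a spoiled variable or a demand is missed on its subdivided path. At most $tU$ clauses are spoiled.

On the cycle of an unspoiled variable, every vertex has an incoming cycle edge. The cycle is thus consistently directed, and its direction defines the variable's value. Assign the spoiled variables arbitrarily.

The path of an unspoiled clause has more vertices than edges, so the end segment of some port points into it. The interior demands force this whole port to point away from the cycle. The second demand at its cycle end is then met by the cycle edge, which means that the literal is true. □

### 4.2 Layouts

We use two infinite graphs $\mathcal K_3$ and $\mathcal K_4$, whose vertices we call *nodes*. A node of $\mathcal K_n$ is a pair $(i,g)$ with $1\le i\le n$. For $i<j$, the node $(i,g)$ is adjacent to $(j,g+s_{ij})$.

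- In $\mathcal K_3$, we have $g\in\mathbb Z$, $s_{12}=s_{23}=0$ and $s_{13}=-1$. This graph is a two-way infinite path.
- In $\mathcal K_4$, we have $g\in\mathbb Z^3$, $s_{14}=s_{24}=s_{34}=0$, and $s_{12},s_{13},s_{23}$ are the three unit vectors. This is the Laves graph.

Both graphs are triangle-free, because the signed offsets around any three indices have a non-zero sum.

**Definition 2** *A layout of $G$ in $\mathcal K_n$ assigns the vertices to nodes and linearly orders the vertices in each node, so that:*

1. *every edge joins adjacent nodes;*
2. *no two edges between the same two nodes cross;*
3. *every edge belongs to at most one fork, where a fork is a pair of edges $vu,vu'$ with $u$ and $u'$ in the same node.*

### 4.3 From layouts to strings

**Lemma 4** *Let $n\in\{3,4\}$. Given a demand graph with $D\ge1$ demands and a layout occupying $k$ nodes of $\mathcal K_n$, we can compute in polynomial time an integer $P_0$ and $n$ strings of total length at most $40kD$, whose maximum score is $P_0+\mathrm{sat}(G)$.*

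*Proof.* In a fork $vu,vu'$ with $u<u'$, call $vu'$ *late*. Call all other edges *early*. By condition 3, each fork has one edge of each kind. By condition 3 and the degree bound, each vertex is the common end of at most one fork.

Order the demands of each vertex $v$. If $v$ is the common end of a fork, avoid an order in which the first demand contains the fork's late edge and the second contains its early edge. This is possible because the two demands share at most one edge.

Use a separate letter for each demand. The *word* of $v$ has three parts:

1. for each early edge $uv$, the letters of the demands of $u$ containing $uv$;
2. the letters of the demands of $v$;
3. for each late edge $uv$, the letters of the demands of $u$ containing $uv$.

Demands of the same vertex always appear in their chosen order. We call the occurrences in part 2 *homes* and the others *guests*. Each demand letter occurs at most four times, so these letters contribute at most $6D$ to any score.

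Put $W=6D$. For each edge of $\mathcal K_n$ with an occupied end, take a new letter and attach a run of $W$ copies to each end. We call these two runs a *rail*. There are $\rho\le3k$ rails, and we put $P_0=\rho W$.

The *segment* of a node consists of its attached runs, followed by the words of its vertices in order. The string $S_i$ concatenates the segments of the nodes $(i,g)$ in lexicographic order of $g$. This order is invariant under translation. The total length is at most $4D+2\rho W\le40kD$.

*The score is attainable.* Take an optimal orientation and match all rails completely. For each demand that is met, choose one of its incoming edges, and match its home to its guest at the other end. No position is used twice, so the composition constraints hold vacuously.

Within a pair of strings, matches belonging to different edges of $\mathcal K_n$ are consistently ordered. A rail precedes the words at both its ends. It remains to compare two demand matches between the same nodes.

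- If they use disjoint edges, condition 2 applies.
- If they use the same edge, both demands belong to its head and have the same order in both words.
- Suppose that they use a fork $vu,vu'$ with $u<u'$. In the word of $v$, the match along $vu$ uses part 1 or 2, and the match along $vu'$ uses part 2 or 3. If both use part 2, the chosen order of the demands puts the former first. Hence the former comes first in both strings.

Thus no matches cross, and the score is $P_0+\mathrm{sat}(G)$.

*No score is larger.* Suppose that demand letters in $(i,g)$ and $(j,g'+s_{ij})$ are matched, where $i<j$ and $g\ne g'$. Put $g^*=\max(g,g')$. The rail between $(i,g^*)$ and $(j,g^*+s_{ij})$ precedes this match in one string and follows it in the other. That rail is entirely unmatched, so the score is at most $(\rho-1)W+6D=P_0$.

We may therefore assume that demand letters are matched only between adjacent nodes. Since $\mathcal K_n$ is triangle-free, two guests are never matched. Nor can a home be matched to two guests: they would lie in different strings and be matched to each other by composition. Hence each demand contributes at most one match, along one of its edges.

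Orient that edge toward the owner of the demand. Conflicting directions cannot arise on an edge $uv$. The guests for $uv$ precede the homes in both words, or follow them in both, so a match of a demand of $u$ along $uv$ would cross a match of a demand of $v$. Extending to a full orientation shows that there are at most $\mathrm{sat}(G)$ demand matches. □

### 4.4 Hardness for three strings

We use two known facts. First, 3-SAT is NP-hard for formulas with planar incidence graphs (Lichtenstein 1982). Second, given a planar graph of maximum degree at most four, one can construct in polynomial time a subdivision that is a subgraph of the square grid (Tamassia and Tollis 1989).

**Theorem 3** *Under the in-del cost, MMA of three strings is NP-hard when the alphabet is part of the input.*

*Proof.* For a planar formula $\Phi$, attach the ports in the order given by a plane embedding. Then $G(\Phi)$ is planar. Draw a subdivision in the grid and scale it by two, subdividing each edge once more. Call the result $G$.

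Number the nodes of the path $\mathcal K_3$ consecutively. Assign the point $(x,y)$ to node $x+y$, and order each node by $x$. An edge to the next node increases $x$ by zero or one, which gives conditions 1 and 2. A fork consists of perpendicular edges, and an edge lies in at most one fork at each end. Every edge has an end where the drawing passes straight through a vertex of degree two, which gives condition 3.

By Lemmas 3 and 4, $\Phi$ is satisfiable exactly when the maximum score is $P_0+D$. Eq. (1) completes the proof. □

## 5 Ordered formulas

For Lemma 4 to preserve a constant gap, the layout should occupy a bounded number of nodes. We therefore need hard formulas built from boundedly many order-preserving mappings.

**Definition 3** *A CNF formula is $B$-ordered if its variables and its clauses are each partitioned into at most $B$ linearly ordered blocks, with the following properties. The clauses of a block have a common width, at most $B$. For each clause block and each $\kappa$, the map from a clause to its $\kappa$-th variable is strictly increasing and takes values in one variable block.*

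This section supplies such formulas as a tool. It combines decoding along random lines (Beaver and Feigenbaum 1990), proof composition (Arora and Safra 1998), and the observation that replacement by monotone expanders preserves order (Dvir and Wigderson 2010).

### 5.1 Known results

**PCP theorem** (Arora et al. 1998). For some $\eta>0$, it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment falsifies at least an $\eta$ fraction of the clauses.

**Proofs of proximity** (Ben-Sasson et al. 2006; Dinur 2007). There is a constant $Q$ with the following property. Given a circuit accepting $A\subseteq\{0,1\}^k$, one can construct in polynomial time a list of checks, each reading $Q$ bits of an input word and $Q$ bits of an auxiliary word of polynomial length. For an input in $A$, some auxiliary word passes all checks. For an input at Hamming distance at least $k/12$ from $A$, every auxiliary word fails at least half of them.

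**Monotone expanders** (Bourgain and Yehudayoff 2013). There is a constant $c>0$ such that, for every $N$, one can construct in time polynomial in $N$ a bounded number of strictly increasing partial maps on $\{0,\dots,N-1\}$ with the following property. For each set $A$ of size at most $N/2$, the union of the images of $A$ has size at least $(1+c)|A|$. (For bounded $N$, take all one-point maps.)

### 5.2 Shift tests

We start with a code that can be read by translations alone.

**Lemma 5** *Let $m,d\ge1$, let $p>d$ be prime, and put $\Delta=\{a\in\mathbb Z_{\ge0}^m:\sum_ja_j=d\}$ and $N=(2pd)^m$. In time polynomial in $N$, we can compute $\bar a\in\mathbb Z_N$ and $V_a\subseteq\mathbb Z_N$ with $|V_a|\ge N/2$, for all $a\in\Delta$, with the following property. For each $z:\Delta\to\{0,1\}$, there is $F:\mathbb Z_N\to\mathbb F_p$ such that, whenever $x\in V_a$, the map*
$$t\mapsto F(x+t\bar a),\qquad t=0,\dots,p-1,$$
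*is a polynomial of degree at most $d$ whose coefficient of $t^d$ is $z(a)$.*

*Proof.* Over $\mathbb F_p$, the polynomial
$$\prod_{j=1}^m\prod_{k=0}^{a_j-1}\frac{\xi_j-(k/d)(\xi_1+\dots+\xi_m)}{a_j-k}$$
is homogeneous of degree $d$. Its value at $b\in\Delta$ is $\prod_j\binom{b_j}{a_j}$, which is 1 for $b=a$ and 0 otherwise. Hence some form $f$ of degree $d$ agrees with $z$ on $\Delta$.

Identify $\mathbb Z_N$ with the vectors of $m$ digits in base $2pd$. Let $F$ evaluate $f$ on the digits, let $\bar a$ have digits $a$, and put
$$V_a=\{x: x_j+(p-1)a_j<2pd\text{ for all }j\}.$$
The fraction excluded is at most $\sum_j(p-1)a_j/(2pd)<1/2$. For $x\in V_a$, no carries occur. Thus $F(x+t\bar a)=f(x+ta)$, whose coefficient of $t^d$ is $f(a)$. □

> **Shift Test**
>
> Let $\Gamma=\mathbb Z_{N_1}\times\dots\times\mathbb Z_{N_6}$. A *table* is an unknown Boolean function on $\Gamma$ that must depend only on specified coordinates. A *shift* is a permutation of the form $\sigma(v)_j=v_j+s_j(v_1,\dots,v_{j-1})$. A shift test has a list of *queries* $(\theta,\sigma)$, each a table and a shift. For every $v\in\Gamma$, it has a predicate on the answers $\theta(\sigma(v))$.

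A table with values in a set of bounded size is represented by several Boolean tables, with every bit pattern read as some value.

**Lemma 6** *A 3-CNF formula can be converted in polynomial time into a shift test with boundedly many queries. If the formula is satisfiable, some tables pass at every point. If every assignment falsifies at least an $\eta$ fraction of its clauses, all tables fail on at least an $\eta/96$ fraction of $\Gamma$.*

*Proof.* Let the formula have $\nu\ge4$ variables. Take the least $m$ with $m^{m-1}\ge\nu$, put $d=m^2$, and choose a prime $p\in(2d,4d]$. In Lemma 5, we have $|\Delta|\ge m^{m-1}$, so we can name the variables by elements of $\Delta$. Also, $N\le(8m^4)^m=\nu^{O(1)}$ and $p=O(\log^2\nu)$.

Let $\chi$ be the indicator of the non-zero squares of $\mathbb F_p$. Distinct translates of $\chi$ differ in at least $(p-1)/2$ places, because the Legendre symbol has autocorrelation $-1$ at every non-zero offset. For $b\in\{0,1\}$, let $A_b$ consist of the words
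$$\big(\chi(g(t)+s)\big)_{t,s\in\mathbb F_p},$$
where $\deg g\le d$ and the coefficient of $t^d$ is $b$. The distance between $A_0$ and $A_1$ is at least $(p-d)(p-1)/2\ge p^2/6$.

Both sets have circuits of size $p^{O(1)}$. Take proofs of proximity for them, repeating checks so that both lists have the same length $R$. The auxiliary words have length at most $(\log_2\nu)^{d'}$ for an absolute integer $d'$.

Apply Lemma 5 again, with degree $d'$, dimension $d'\lceil\log_2\nu\rceil$ and a fixed prime $p'>d'$. We mark the resulting objects by primes. Then $N'=\nu^{O(1)}$ and $|\Delta'|\ge(\log_2\nu)^{d'}$, so we can name auxiliary positions by elements $e\in\Delta'$. For $F':\mathbb Z_{N'}\to\mathbb F_{p'}$, interpolate the $p'$ values $F'(w+t\bar e)$. Let $\mathrm{dec}_e(F',w)$ be 1 if the coefficient of $t^{d'}$ is 1, and 0 otherwise.

*The test.* A point of $\Gamma$ is $(u,\kappa,r,x,y,w)$. Here $u$ indexes a clause, $\kappa$ one of its three literals, and $r$ one of the $R$ checks, while $x\in\mathbb Z_N$, $y\in\mathbb Z_p$ and $w\in\mathbb Z_{N'}$. The tables are

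- $Z(u)$, a literal index;
- $T(x,y)\in\{0,1\}$;
- $C(u,\kappa,r,x,y)\in\{0,1\}^Q$;
- $I(u,\kappa,x,y,w)\in\mathbb F_{p'}$.

Let $a$ be the variable of literal $\kappa$ in clause $u$, and let $b$ be the value making that literal true. The point passes if $Z(u)\ne\kappa$ or $x\notin V_a$. Otherwise, it passes if both of the following hold.

1. Check $r$ for $A_b$ accepts the *view* $(T(x+t\bar a,y+s))_{t,s}$, when the bits of $C(u,\kappa,r,x,y)$ are used as the auxiliary answers.
2. For each auxiliary position $e$ read by this check with $w\in V'_e$, the corresponding bit of $C$ equals $\mathrm{dec}_e(I(u,\kappa,x,y,\cdot),w)$.

The number of queries is bounded. They translate only $x,y,w$, by amounts depending only on $u,\kappa,r$, so they are shifts.

*Completeness.* Encode a satisfying assignment by $F$ and put $T(x,y)=\chi(F(x)+y)$. Let $Z$ select true literals. Every view that is checked then lies in the required $A_b$. Let $I(u,\kappa,x,y,\cdot)$ encode an accepted auxiliary word, and let $C$ give its bits. All points pass.

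*Soundness.* Fix any tables. Set variable $a$ to 1 exactly when at least half of its views, for $(x,y)\in V_a\times\mathbb Z_p$, are at distance less than $p^2/12$ from $A_1$.

Consider a clause $u$ falsified by this assignment, and put $\kappa=Z(u)$. At least half of the views of the corresponding variable are at distance at least $p^2/12$ from the required $A_b$. These account for at least a quarter of all pairs $(x,y)$.

Fix such a pair. Define an auxiliary word $\pi$ by letting $\pi(e)$ be a majority value of $\mathrm{dec}_e(I(u,\kappa,x,y,\cdot),w)$ over $w\in V'_e$. At least half of the checks reject the view with $\pi$. For each such check, either $C$ agrees with $\pi$ and all $w$ fail, or some bit of $C$ disagrees with $\pi$ and at least a quarter of all $w$ fail.

The failing fraction is therefore at least $\eta\cdot\frac13\cdot\frac14\cdot\frac12\cdot\frac14=\eta/96$. □

### 5.3 From shift tests to ordered formulas

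**Lemma 7** *There are constants $B$ and $\gamma>0$ for which the following is NP-hard. Given a $B$-ordered formula with $M$ variables and clauses in total, distinguish whether it is satisfiable or every assignment falsifies at least $\gamma M$ clauses.*

*Proof.* Apply Lemma 6 to the formulas of the PCP theorem. For each Boolean table $\theta$, create a block of variables $\theta_v$, $v\in\Gamma$, in lexicographic order.

For each $v$ and each rejected answer pattern, write the clause that forbids the pattern. Group these clauses by the pattern and by the set of pairs (query, coordinate) at which the addition in the shift wraps around. Order each group by $v$. The number of groups is bounded.

Every shift is strictly increasing within a group. Indeed, if $v<v'$ first differ at coordinate $j$, their images agree before $j$. At $j$, they receive the same offset and wrap in the same way.

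Next, take a table $\theta$, a coordinate $j$ on which it must not depend, and a map $f$ of the monotone expander on $\{0,\dots,N_j-1\}$. Whenever $f(v_j)$ is defined, write two clauses expressing $\theta_v=\theta_{v'}$, where $v'$ replaces $v_j$ by $f(v_j)$. Since $v\mapsto v'$ is strictly increasing, these form two blocks.

The formula is $B$-ordered for a constant $B$, and $M=O(|\Gamma|)$. Tables that pass everywhere satisfy it.

Conversely, suppose that an assignment falsifies $U$ clauses. Consider a table $\theta$ and a line in a forbidden direction $j$. If the minority value occurs $k$ times on this line, expansion gives at least $ck$ falsified clauses there. Hence resampling coordinate $j$ of a uniformly random point changes $\theta$ with probability at most $2U/(c|\Gamma|)$. Resampling all forbidden coordinates, one at a time, changes it with probability at most $12U/(c|\Gamma|)$.

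Since $\min(\alpha,1-\alpha)\le2\alpha(1-\alpha)$ for $0\le\alpha\le1$, replacing $\theta$ by its majority over the forbidden coordinates changes at most $12U/c$ variables. Shifts are permutations, so each change affects boundedly many points. We obtain valid tables that fail at $O(U)$ points. In the unsatisfiable case, Lemma 6 gives $U=\Omega(|\Gamma|)=\Omega(M)$. □

## 6 Hardness of approximation for four strings

### 6.1 Layouts with boundedly many nodes

We substitute ordered blocks for the vertices of a fixed graph, as Dujmović, Sidiropoulos, and Wood (2016) do with the planar wall. The graph $\mathcal K_4$ also accommodates non-planar patterns.

**Lemma 8** *For fixed $B$ and a $B$-ordered formula $\Phi$ with $M$ variables and clauses, we can construct in polynomial time a subdivision of $G(\Phi)$ with $O(M)$ demands, and a layout of it occupying $O(1)$ nodes of $\mathcal K_4$.*

*Proof.* Give each variable a cycle of length $B^2+2$. Reserve one place on these cycles for each pair consisting of a clause block and a literal index. Group the vertices of $G(\Phi)$ by their block and their place on the cycle or path, and order each group as its block.

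Identifying each group to a vertex gives a simple graph $H$ of bounded size and maximum degree at most three. The edges over each edge of $H$ form an order-preserving matching.

Contracting each star $\{(i,g):1\le i\le4\}$ of $\mathcal K_4$ gives the grid $\mathbb Z^3$. This grid has every finite complete graph as a minor: use row $i$ of one square layer, together with column $i$ of the next, as the $i$-th branch set. A minor of maximum degree at most three is a topological minor. Hence $\mathcal K_4$ contains a subdivision of $H$. There are only finitely many possible $H$, so these subdivisions can be fixed in advance.

Subdivide $G(\Phi)$ accordingly, and order the new vertices in each node as the edges they subdivide. This is a layout without forks, and it has the stated size. □

### 6.2 A fixed alphabet

The next lemma is a version of the self-matching property of synchronization strings (Haeupler and Shahrasbi 2017).

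**Lemma 9** *For every fixed $\varepsilon>0$, there is an alphabet $\Sigma$ with the following property. Four strings of total length $L$ and maximum score $P$ can be converted in polynomial time into four strings over $\Sigma$, of total length $\Lambda L$, whose maximum score lies between $\Lambda P$ and $\Lambda P+3\varepsilon\Lambda L$.*

*Proof.* Let the original letters be $1,\dots,A$, with $A\le L$. Put $\Lambda=\lceil\log_2A\rceil+1$ and $|\Sigma|=\lceil8^{1/\varepsilon}\rceil$. We replace letter $a$ by a word $E_a\in\Sigma^\Lambda$. Call a match between position $i$ of $E_a$ and position $j$ of $E_b$ *good* if $(a,i)=(b,j)$, and *bad* otherwise. We require every morphism between two of these words, possibly equal, to have fewer than $\varepsilon\Lambda$ bad matches of equal letters.

Given $E_1,\dots,E_{a-1}$, choose $E_a$ at random. For each $b\le a$, there are at most $4^\Lambda$ order-preserving sets of $k=\lceil\varepsilon\Lambda\rceil$ bad pairs. Each set consists of pairs of equal letters with probability $|\Sigma|^{-k}\le8^{-\Lambda}$. This also holds for $b=a$, because an increasing partial map without fixed points has no cycles. As $A2^{-\Lambda}<1$, a suitable $E_a$ exists. Exhaustive search finds it in polynomial time.

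Copying an original alignment gives score $\Lambda P$. Conversely, take an alignment of the new strings. Its good matches at any fixed offset form an alignment of the original strings, since goodness is preserved by composition. Thus there are at most $\Lambda P$ good matches.

By order preservation, the morphism between the encodings of $S_i$ and $S_j$ joins at most $|S_i|+|S_j|$ pairs of words. Summing over $i<j$ gives at most $3\varepsilon\Lambda L$ bad matches. □

### 6.3 The lower bound

**Theorem 4** *There are a constant $\varepsilon_0>0$ and a finite alphabet $\Sigma$ such that, for every fixed $n\ge4$, it is NP-hard to approximate MMA of $n$ strings over $\Sigma$ within $1+\varepsilon_0$ under the in-del cost.*

*Proof.* Start from a formula of Lemma 7, in which each variable occurs at most $B^2$ times. Lemmas 8 and 4 give four strings of total length $O(M)$. By Lemma 3, their maximum score is $P_0+D$ in the satisfiable case, and at most $P_0+D-\gamma M/B^2$ in the other case.

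This gap is a constant fraction of the total length, and it remains so after Lemma 9 with a sufficiently small constant $\varepsilon$. Let $L$ be the resulting total length. By (1), there are an absolute constant $\delta>0$ and a computable threshold $\tau\le3L$ such that it is NP-hard to distinguish
$$\mathrm{OPT}_4\le\tau\qquad\text{from}\qquad\mathrm{OPT}_4\ge\tau+\delta L,$$
where $\mathrm{OPT}_4$ is the minimum cost.

For $n=4t+e$ with $0\le e\le3$, take $t$ copies of each string and $e$ empty strings. The optimum is
$$t^2\,\mathrm{OPT}_4+etL.$$
Copying the letters within each column attains this value. For the converse, the pairs involving empty strings cost exactly $etL$. Choosing one copy of each original string uniformly at random shows that the pairs of copies of different originals cost at least $t^2\,\mathrm{OPT}_4$.

The new threshold is at most $6t^2L$, and the new gap is $\delta t^2L$. The assertion follows with $\varepsilon_0=\delta/7$. □

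## 7 Future work

Under in-del costs and assuming P ≠ NP, the best polynomial-time ratio for each fixed $n\ge4$ lies between $1+\varepsilon_0$ and $\min(2-2/n,\,9/5)$. Our $\varepsilon_0$ is very small and our alphabet is very large, and we have not determined the exact ratio. Our lower bounds do not cover the Levenshtein cost, where cheap substitutions compete with the rails, or the binary alphabet. It also remains to find the worst ratio between the classical and the morphism-based optimum, which Section 2 places between $4/3$ and $9/5$.
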